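# HIGHER ORDER EFFECT OF HIGH DIMENSION: THE BAI–SARANADASA CONJECTURE ON DEMPSTER'S TEST

Claude

*Autonomous unpublished manuscript*

*Abstract.* Bai and Saranadasa (1996) conjectured that their two-sample test is more powerful than Dempster's in the second term of an Edgeworth expansion. We settle this question when the dimension is at most proportional to the sample size $n$ and the largest eigenvalue of the covariance matrix is smaller than its Frobenius norm by a power of $n$. The data follow a linear model with i.i.d. factors having all moments; the first of Dempster's two versions requires normal data. At a common nominal level $\alpha<1/2$, the conjecture holds exactly when $\alpha<1-\Phi(1)\approx0.159$, but the whole second order advantage is due to excess size. For normal data and regular covariance matrices, we also compare the tests at equal size. The difference in local power is then of order $n^{-1}$ for Dempster's first version. For his second it lies between $n^{-5/2}$ and $n^{-2}$, unless $\alpha=1-\Phi(1)$, and rounding the degrees of freedom can add a term of order $n^{-3/2}$ of either sign. In the same setting, no translation invariant test with no larger size gains more than $O(n^{-2})$ over the Bai–Saranadasa test, in power averaged over an explicit prior.

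*Key words and phrases:* Deficiency, Edgeworth expansion, non-exact test, power function, second order efficiency, two-sample problem.

## 1. Introduction

When the number $p$ of variables is comparable to the sample size, two mean vectors are often compared through the Euclidean distance between the sample means. The null distribution of this distance depends on the unknown covariance matrix $\Sigma$, so the critical value has to be estimated. Dempster (1958, 1960) used an $F$ approximation and gave two estimators of its degrees of freedom $r$. The first is based on the lengths of the residual vectors, and the second on their lengths and angles. Bai and Saranadasa (1996) used a normal approximation and an estimator of $\mathrm{tr}\,\Sigma^2$. Their test, called the BS test below, has many descendants; see Chen and Qin (2010) and Zhang, Guo, Zhou and Cheng (2020).

Bai and Saranadasa found the same limiting power for the two tests, yet their own test usually rejected more often in simulations. They attributed this to the estimation and rounding of $r$, and conjectured in their Sections 1 and 5 that the BS test is superior in the second term of the power expansion. They also noted that Dempster's estimators make such an expansion difficult.

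The closest later results concern null distributions. Himeno (2007) expanded that of Dempster's trace criterion for normal data, and Kong and Harrar (2019) obtained second order accurate tests for repeated measures. We know of no earlier comparison of the two power functions beyond the first order.

Our starting point is that Dempster's test is exactly the BS test with a random critical value. Section 2 uses this to expand both power functions, under conditions (a)–(c) stated there. These allow discrete data, except for Dempster's first estimator. The conjectured inequality holds at all customary levels, but neither estimation nor rounding causes it. Its cause is that the normal approximation ignores skewness and so inflates the size.

The effects of estimation and rounding appear only in later terms. Section 3 computes them for normal data, with the sizes made equal. Section 4 gives, again for normal data, a finite sample bound on the average gain of any translation invariant test over the BS test. Section 5 contains a discussion, and the technical proofs are in the Appendix.

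## 2. Second Order Power of the Two Non-Exact Tests

Let $x_\ell=\Gamma z_\ell+\mu_1$ for $\ell\le N_1$, and $x_\ell=\Gamma z_\ell+\mu_2$ for $N_1<\ell\le N=N_1+N_2$, where $\Gamma$ is $p\times m$. We test $\mu:=\mu_1-\mu_2=0$. Put $n=N-2$, $\Sigma=\Gamma\Gamma'$, $a_j=\mathrm{tr}\,\Sigma^j$ and
$$r=\frac{a_1^2}{a_2},\qquad s=r^{-1/2},\qquad \gamma=\frac{a_3}{a_2^{3/2}},\qquad \varepsilon=\frac{\lambda_{\max}(\Sigma)}{\sqrt{a_2}} .$$
Then $p^{-1/2}\le s\le\gamma\le\varepsilon$. We assume:

(a) the entries of the $z_\ell$ are i.i.d. from a fixed law with mean 0, variance 1 and finite moments of all orders;

(b) $p=O(n)$ and $N_1/N\to\kappa\in(0,1)$;

(c) $\varepsilon=O(n^{-c})$ for some $c>0$.

We call $\Sigma$ *regular* if $\varepsilon=O(n^{-1/2})$. This holds, for example, if $p\asymp n$ and the condition number of $\Sigma$ is bounded.

Let $y_0=\sum_\ell h_{0\ell}x_\ell=(N_1N_2/N)^{1/2}(\bar x_1-\bar x_2)$. Let $h_1,\dots,h_n$ be any nonrandom orthonormal basis of the vectors that sum to zero within each sample, and put $y_i=\sum_\ell h_{i\ell}x_\ell$. These residuals do not depend on $\mu$. Write
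$$\nu=Ey_0,\qquad \Delta=\|\nu\|^2/\sqrt{2a_2},\qquad \omega=\nu'\Sigma\nu/a_2\le\sqrt2\,\Delta\varepsilon .$$
All asymptotic statements are uniform over $\mu$ with $\Delta$ bounded.

Let $G=(y_i'y_j)_{1\le i,j\le n}$, $Q_i=\|y_i\|^2$, $\bar Q=\mathrm{tr}\,G/n$, $d=(n-1)(n+2)/2$ and $\eta=(1+1/n)^{1/2}$. The BS statistic is
$$Z=\frac{Q_0-\bar Q}{\sqrt2\,\eta B},\qquad B^2=\frac{\|G-\bar QI\|_F^2}{2d}.$$
Put $\beta_x(\mu)=P(Z>x)$. Fix $\alpha\in(0,1/2)$ and let
$$\xi=\Phi^{-1}(1-\alpha),\qquad b=\tfrac{\sqrt2}{3}(\xi^2-1).$$
The BS test has power $\beta_\xi$. Note that $b>0$ if and only if $\alpha<\alpha_0:=1-\Phi(1)$.

Dempster's test rejects if $Q_0/\bar Q>F_\alpha(\hat r,n\hat r)$, the upper $\alpha$ point of the $F$ distribution. Denote its power by $\beta_D$. With
$$t=-\sum_{i=1}^n\log\frac{Q_i}{\bar Q},\qquad w=-\sum_{1\le i<j\le n}\log\Big(1-\frac{G_{ij}^2}{Q_iQ_j}\Big),$$
the estimator $\hat r$ solves one of the equations (3.1), (3.2) of Bai and Saranadasa (1996):
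$$\text{Approach 1: }\ \frac t{n-1}=\frac1{\hat r}+\frac{\eta^2}{3\hat r^2},\qquad\quad \text{Approach 2: }\ \frac{t+w}d=\frac1{\hat r}+\frac{c_n}{\hat r^2}.$$
Here $c_n=(n-1)(\eta^2/3+3n/4)/d\to3/2$. *Rounding* means replacing $\hat r$ by the nearest integer.

An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. We write $X=O_*(\delta)$ if, off a negligible event, $X$ equals a variable whose $L^q$ norm is $O(\delta)$ for every $q$.

**Lemma 2.1.** *There are functions $g_n$ on $[0,1]$, bounded together with each derivative uniformly in $n$, such that $g_n(0)=b+O(n^{-1/2})$ and*
$$F_\alpha(u^{-2},nu^{-2})=1+\sqrt2\,\eta\,u\{\xi+ug_n(u)\}.$$

**Proof.** The variable $X_u=u^{-1}\log(u^2\chi^2_{1/u^2})$ has density proportional to $\exp\{-(e^{ux}-1-ux)/(2u^2)\}$. This is smooth in $(u,x)$ for $|u|\le1$, and every derivative decays exponentially in $x$, uniformly in $u$. At $u=0$ it gives $N(0,2)$.

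Now $u^{-1}\log F$ is distributed as $X_u-hX'_{hu}$, with independent terms and $h=n^{-1/2}$. By the implicit function theorem, its upper $\alpha$ point is smooth in $(u,h)\in[0,1]^2$. It equals $\sqrt2\eta\xi$ at $u=0$. This gives the formula, with $g$ smooth in $(u,h)$. The value $g=b$ at the origin follows from the classical expansion $r+\xi\sqrt{2r}+\frac23(\xi^2-1)+o(1)$ of the $\chi^2_r$ quantile. $\square$

Thus Dempster's test rejects if and only if $Z>\hat\xi$, where, for $\hat r\ge1$,
$$\hat\xi=(1+\rho)\{\xi+\hat s\,g_n(\hat s)\},\qquad \hat s=\hat r^{-1/2},\qquad 1+\rho=\hat s\,\bar Q/B. \tag{2.1}$$
Define
$$U=\frac{G-a_1I}{\sqrt{a_2}},\qquad T=\frac{\bar Q-a_1}{\sqrt{2a_2}},\qquad e=\frac B{\sqrt{a_2}}-1,\qquad X=\frac{Q_0-\bar Q}{\sqrt{2a_2}} .$$
The next two lemmas are proved in the Appendix.

**Lemma 2.2.** *Under (a)–(c), $T=O_*(n^{-1/2})$ and $e=O_*(s\varepsilon)$, with no exceptional event. For Approach 2,*
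$$\hat\xi=\xi+bs+O_*(s\varepsilon). \tag{2.2}$$
*For Approach 1 and normal data,*
$$\hat\xi=\xi+bs+\frac{\xi}{4n}\sum_{i=1}^n(U_{ii}^2-2)+O_*(s\varepsilon). \tag{2.3}$$
*Both formulas hold with or without rounding.*

**Lemma 2.3.** *Assume (a)–(c). Let $\Psi_\mu(x)$ be the value of $P\{(Q_0-a_1)/\sqrt{2a_2}>x\}$ for normal data with the same $\mu$ and $\Sigma$. Uniformly in $x$,*
$$\Psi_\mu(x+\Delta)=\Phi(-x)+\phi(x)\{\omega x+\tfrac{\sqrt2}3\gamma(x^2-1)\}+O(\varepsilon^2), \tag{2.4}$$
*and (2.4) may be differentiated any fixed number of times. Moreover,*
$$\sup_x|P(X>x)-\Psi_\mu(x)|=o(n^{-1/2}). \tag{2.5}$$

We can now compare the two tests.

**Theorem 2.1.** *Assume (a)–(c). Let Dempster's test use Approach 2, or Approach 1 with normal data, with or without rounding. Then, with $x=\xi-\Delta$,*
$$\beta_\xi(\mu)=\Phi(-x)+\phi(x)\{\omega x+\tfrac{\sqrt2}3\gamma(x^2-1)\}+O(\varepsilon^2)+o(r^{-1/2}), \tag{2.6}$$
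$$\beta_\xi(\mu)-\beta_D(\mu)=\frac{\sqrt2\,(\xi^2-1)}{3\sqrt r}\,\phi(\xi-\Delta)+o(r^{-1/2}), \tag{2.7}$$
$$\beta_D(\mu)=\beta_{\xi+bs}(\mu)+o(r^{-1/2}). \tag{2.8}$$
*For Approach 2 and $\alpha<\alpha_0$, the event that Dempster's test rejects while the BS test accepts is negligible, uniformly over all $\mu\in\mathbb R^p$.*

**Remark 2.1.** By (2.7), the second term favors the BS test exactly when $\alpha<\alpha_0$. By (2.8), which includes $\mu=0$, one shift of the critical value removes the differences in both size and power. For regular $\Sigma$, the sizes of the BS test and Dempster's test are $\alpha+b\gamma\phi(\xi)$ and $\alpha+b(\gamma-s)\phi(\xi)$, up to $o(n^{-1/2})$. Since $s\le\gamma$, Dempster's is the closer to $\alpha$.

**Remark 2.2.** The theorem fails for Approach 1 under (a)–(c) alone. Take $p=n$, $\Gamma=I$, entries $\pm1$, and the Helmert basis in each sample. For the $j$th Helmert contrast $h$, the variance of $Q$ is $2p(1-\sum_\ell h_\ell^4)\le4p/j$. Hence $t=O_p(s^2\log n)$ and $\hat s/s\to0$ in probability. So $\hat\xi\to0$ and the size tends to $1/2$.

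**Proof.** We have $Z>\hat\xi$ if and only if $X>\eta\hat\xi(1+e)$. For Approach 2, Lemma 2.2 and Markov's inequality put this threshold within $s\sqrt\varepsilon$ of $\xi+bs$, off a negligible event. Since $\Psi_\mu'$ is bounded and $n^{-1/2}=O(s)$, (2.5) gives
$$\beta_D(\mu)=\Psi_\mu(\xi+bs)+o(s). \tag{2.9}$$
In the same way, $\beta_u(\mu)=\Psi_\mu(u)+o(s)$ for bounded $u$.

For Approach 1 and normal data, $y_0$ is independent of the residuals, so $\beta_D=E\Psi_\mu\{T+\eta\hat\xi(1+e)\}$. By (2.3), the argument is $\xi+bs$, plus a centered $O_*(n^{-1/2})$ term, plus $O_*(s\varepsilon)$. Taylor's formula gives (2.9) again.

Now (2.6)–(2.8) follow from (2.4) and its first derivative. Finally, if $b>0$, then (2.2) shows that $\{\hat\xi<\xi\}$ is negligible, and this event does not depend on $\mu$. $\square$

## 3. Comparison at Equal Size

In this section the data are normal, (b) holds and $\Sigma$ is regular. Thus $r\asymp n$ and $e=O_*(1/n)$. Put
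$$\Lambda=\Delta\,\phi(\xi-\Delta),\qquad v=\frac{a_1a_3}{a_2^2}-1,\qquad \sigma^2=\frac{4r^2}{n^2}+\frac{8r^2}n\,\mathrm{tr}\Big(\frac{\Sigma^2}{a_2}-\frac\Sigma{a_1}\Big)^2 .$$
The number $v=\gamma/s-1$ is bounded and nonnegative. It vanishes exactly when the nonzero eigenvalues of $\Sigma$ are equal. Also $\sigma\asymp1$.

We first find the cost of a general random critical value.

**Lemma 3.1.** *Let $\hat\xi$ be any function of the residuals with $E\hat\xi\to\xi$. Suppose that all $L^q$ norms of $Y=\hat\xi-E\hat\xi$ are $O(\delta)$, where $n^{-2}\le\delta\le n^{-1/2}$. Let $\xi'$ be a constant such that the tests $Z>\xi'$ and $Z>\hat\xi$ have sizes differing by $O(n^{-4})$. Then*
$$\begin{aligned}\beta_{\xi'}(\mu)-P(Z>\hat\xi)={}&(\Lambda+o(1))\,\mathrm{Cov}(T,Y)+(\xi\Lambda+o(1))\,\mathrm{Cov}(e,Y)+\tfrac12(\Lambda+o(1))\,\mathrm{Var}\,Y\\&+O\big(|\mathrm{Cov}(T^2,Y)|+\delta n^{-3/2}+\delta^2n^{-1/2}\big).\end{aligned} \tag{3.1}$$

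**Proof.** Put $C=T+\eta\xi'(1+e)$ and $D=\eta(1+e)(\hat\xi-\xi')$. The two powers are $E\Psi_\mu(C)$ and $E\Psi_\mu(C+D)$. Both sizes tend to $\alpha$, so $\xi'\to\xi$.

The difference of the sizes is $E\{(\hat\xi-\xi')R\}$, where $R=\eta(1+e)\int_0^1\Psi_0'(C+uD)\,du$. In $L^2$, $R$ is within $O(n^{-1/2})$ of a constant tending to $-\phi(\xi)$. Hence $E\hat\xi-\xi'=O(\delta n^{-1/2})$, and $D=\eta(\hat\xi-\xi')+O(\delta/n)$ in every $L^q$.

Choose $K$ so that $L=K\Psi_0-\Psi_\mu$ satisfies $EL'(C)=0$. By Lemma 2.3, $K=\phi(\xi-\Delta)/\phi(\xi)+o(1)$ and $L''(\eta\xi')=\Lambda+o(1)$. Up to $O(n^{-4})$, the left side of (3.1) is
$$E\{L(C+D)-L(C)\}=\eta\,\mathrm{Cov}(L'(C),Y)+\tfrac12L''(\eta\xi')\,\mathrm{Var}\,Y+O(\delta n^{-3/2}+\delta^2n^{-1/2}).$$
Here we used that $L'(C)$ is centered and of order $n^{-1/2}$. It remains to substitute
$$L'(C)=L'(\eta\xi')+L''(\eta\xi')(T+\eta\xi'e)+\tfrac12L'''(\eta\xi')T^2+O_*(n^{-3/2}).\qquad\square$$

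Approach 2 requires a finer description of $\hat\xi$. Let
$$f=\tfrac12(B^2/a_2-1)-(\bar Q/a_1-1).$$
Then $Ef=0$, $f=O_*(1/n)$ and $B/\bar Q=s(1+f)+O_*(n^{-5/2})$. The following lemma is proved in the Appendix.

**Lemma 3.2.** *We have $4r^2\,\mathrm{Var}f=\sigma^2+o(1)$ and*
$$\mathrm{Cov}(T,f)=\frac{\sqrt2\,vs}n,\qquad \mathrm{Cov}(e,f)=\frac{1+O(v)+o(1)}{n^2},\qquad \mathrm{Cov}(T^2,f)=O(n^{-5/2}).$$
*For Approach 2 without rounding, $\rho=\tilde\rho+O_*(n^{-5/2})$. Here $E\tilde\rho=-2v/r+o(1/n)$, all $L^q$ norms of $\tilde\rho-E\tilde\rho$ are $O(n^{-3/2})$, and*
$$\mathrm{Cov}(T,\tilde\rho)=O(\sqrt v\,n^{-5/2}),\qquad \mathrm{Cov}(e,\tilde\rho)=O(n^{-3}),\qquad \mathrm{Cov}(T^2,\tilde\rho)=O(n^{-3}).$$

**Theorem 3.1.** *Let the data be normal, let (b) hold and let $\Sigma$ be regular. Define $\xi'$ by $\beta_{\xi'}(0)=\beta_D(0)$.*

(i) *For Approach 1, with or without rounding,*
$$\beta_{\xi'}(\mu)-\beta_D(\mu)=\Lambda\,\frac{\xi^2}{4n}+o(n^{-1}).$$

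(ii) *For Approach 2 without rounding,*
$$\beta_{\xi'}(\mu)-\beta_D(\mu)=\Lambda\,b\Big(\frac{\sqrt2\,v}{nr}+\frac{\xi}{n^2\sqrt r}\Big)+o\big(vn^{-2}+n^{-5/2}\big).$$

(iii) *For Approach 2 with rounding,*
$$\beta_{\xi'}(\mu)-\beta_D(\mu)=\Lambda\,\frac{\sqrt2\,\xi v}{n\sqrt r}\,\Theta+o(n^{-3/2}),\qquad \Theta=2\sum_{j\ge1}(-1)^j\exp(-2\pi^2j^2\sigma^2)\cos\{2\pi j(r+4v)\}.$$

**Remark 3.1.** Suppose that $\Delta$ is bounded away from zero.

In the first order formula $\Phi(\Delta-\xi)$, the loss (i) corresponds to $\xi^2/4$ observations, in the sense of Hodges and Lehmann (1970). This is $0.68$ at the 5% level.

In (ii), the remainder is of smaller order than the main term whenever $\alpha\ne\alpha_0$. Thus the BS test is eventually the more powerful if $\alpha<\alpha_0$, and the less powerful if $\alpha>\alpha_0$.

In (iii), $\Theta>0$ when $r+4v$ is a half-integer, and $\Theta<0$ when it is an integer. Both cases occur for every large $n$ if $p\asymp n$, half of the eigenvalues equal 1, and the others equal a suitable number in $[1/3,1/2]$. So, at every level $\alpha<1/2$, rounding can make Dempster's test the more powerful one.

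**Proof.** Changing $\hat\xi$ on a negligible event is harmless, so Lemma 3.1 applies in each case.

(i) Take $\delta=n^{-1/2}$ and use (2.3). The $U_{ii}$ are i.i.d., with $EU_{11}^3=8\gamma$ and $\mathrm{Var}(U_{11}^2)\to8$. Therefore $\mathrm{Var}\,Y=\xi^2/(2n)+o(1/n)$, and all other terms in (3.1) are $O(n^{-3/2})$.

(ii) Insert $\hat s=(1+\rho)B/\bar Q$ in (2.1) and expand about $\rho=E\tilde\rho$, $f=0$. This gives
$$Y=(\xi+o(1))(\tilde\rho-E\tilde\rho)+(b+o(1))\,sf+O_*(n^{-5/2}), \tag{3.2}$$
with nonrandom coefficients. Apply (3.1) with $\delta=n^{-3/2}$, and use Lemma 3.2. The term $sf$ gives the stated expression. Everything else is $O(\sqrt v\,n^{-5/2}+n^{-3})$. This is within the stated remainder, since $\sqrt v\,n^{-5/2}\le n^{-1/4}(vn^{-2}+n^{-5/2})$.

(iii) Let $\hat r$ be the unrounded estimator, and let $x+\psi(x)$ be the integer nearest to $x$. Rounding adds $-\xi\psi(\hat r)/(2r)+O_*(n^{-3/2})$ to $\hat\xi$. By (3.2), and (3.1) with $\delta=1/n$, the power difference is
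$$-\frac{\Lambda\xi}{2r}\,E\{T\psi(\hat r)\}+o(n^{-3/2}).$$
Lemma 3.2 gives $\hat r=r+4v-2rf+o_p(1)$.

Scale $\Sigma$ to have norm one. Pass to a subsequence along which $p/n$, the spectral distribution of $\Sigma$, and $r+4v$ modulo 1 converge. For the pooled sample covariance matrix $S_n$, the centered pair $(\mathrm{tr}\,S_n,\mathrm{tr}\,S_n^2)$ then has a normal limit (Bai and Silverstein (2004)). Hence so does $(\sqrt n\,T,-2rf)$, and its moments are bounded.

The function $\psi$ is bounded, periodic and continuous almost everywhere. For centered jointly normal $W_1,W_2$ with $\mathrm{Var}\,W_2=\sigma^2$, integration by parts gives
$$E\{W_1\psi(x+W_2)\}=\mathrm{Cov}(W_1,W_2)\Big\{\sum_{j\in\mathbb Z}\frac1\sigma\,\phi\Big(\frac{j+1/2-x}\sigma\Big)-1\Big\}.$$
By Poisson summation, the last factor is $\Theta$ at $x=r+4v$. Thus $E\{T\psi(\hat r)\}=-2r\,\mathrm{Cov}(T,f)\,\Theta+o(n^{-1/2})$, which proves (iii). $\square$

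## 4. Comparison with Other Tests

We now ask how much any other test can gain. The key fact is that the numerator of $Z$ is, up to constants, an exact log likelihood ratio. We combine it with the Neyman–Pearson argument by which Bickel, Chibisov and van Zwet (1981) explained second order efficiency.

Fix $\Sigma$ and $0<\theta<1/\lambda_{\max}$. The *average power* of a test is its power at $\Sigma$, averaged over
$$\nu\sim N\big(0,\ \theta\Sigma^2(I-\theta\Sigma)^{-1}\big).$$
Put $\Delta_0=\theta\sqrt{a_2/2}$ and $\Sigma_*=\Sigma\{I-\theta\Sigma/(n+1)\}^{-1}$. If $\Delta_0$ is fixed and $\varepsilon\to0$, then $\Delta\to\Delta_0$ in probability under this prior.

**Theorem 4.1.** *Let the data be normal, with $n\ge2$, $\varepsilon\le1/2$ and $p$ arbitrary. Let $x>0$. Consider any test that is invariant under a common translation of the observations, and whose size at $\Sigma_*$ is at most that of the test $Z>x$. Its average power exceeds that of $Z>x$ by at most*
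$$\sqrt2\,\Delta_0\,x^2\exp(\Delta_0x)\,\frac{1+2na_4/a_2^2}{n(n-1)} . \tag{4.1}$$

**Remark 4.1.** Since $a_4/a_2^2\le\varepsilon^2$, the bound is $O(n^{-2})$ for regular $\Sigma$ and bounded $x,\Delta_0$. So the terms of orders $n^{-1/2}$, $n^{-1}$ and $n^{-3/2}$ in the average power cannot be improved, although $\Sigma$ is unknown. If $x$ is chosen to give size $\alpha$ at $\Sigma_*$, the bound covers every translation invariant test of level $\alpha$, including permutation tests based on translation invariant statistics.

**Proof.** Such a test $\varphi$ is a function of $y_0,\dots,y_n$. Let $P_1$ be their law under the prior. They are then independent and centered normal, with covariance $\Sigma(I-\theta\Sigma)^{-1}$ for $y_0$ and $\Sigma$ for the others. Let $P_*$ be their null law at $\Sigma_*$. Working on the range of $\Sigma$, we find
$$\frac{dP_1}{dP_*}\propto\exp\Big\{\frac\theta2Q_0-\frac{\theta(Q_0+n\bar Q)}{2(n+1)}\Big\}=\exp(\theta'W),\qquad W=Q_0-\bar Q,\quad \theta'=\frac\theta{2\eta^2}.$$

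Put $u=x\eta\sqrt{2a_2}$, and let $K$ be the likelihood ratio at $W=u$. Let $\varphi_0=1\{W>u\}$ and $\varphi_1=1\{Z>x\}=1\{W>u(1+e)\}$. The test $\varphi_0$ maximizes $E_1\varphi-KE_*\varphi$. Hence
$$E_1\varphi-E_1\varphi_1\le K(E_*\varphi-E_*\varphi_1)+E_1\big[\,|1-\exp\{-\theta'(W-u)\}|\;1\{\varphi_0\ne\varphi_1\}\big]. \tag{4.2}$$
The first term is nonpositive. Where $\varphi_0\ne\varphi_1$, the variable $W$ lies between $u$ and $u(1+e)\ge0$. There the integrand is at most $\theta'\exp(\theta'u)|W-u|$.

Let $\lambda_j$ be the eigenvalues of $\Sigma$. Under $P_1$, the characteristic function of $Q_0$ has modulus at most
$$\prod_j(1+4\tau^2\lambda_j^2)^{-1/4}\le(1+\tau^2a_2)^{-1},$$
because $\lambda_j^2\le a_2/4$. So $Q_0$ has a density bounded by $1/(2\sqrt{a_2})$. Conditioning on the residuals and using $\theta'u\le\Delta_0x$, we bound the second term of (4.2) by
$$\frac{\theta'u^2\exp(\theta'u)}{4\sqrt{a_2}}\,E e^2\le\frac{\sqrt2}4\,\Delta_0x^2\exp(\Delta_0x)\,\mathrm{Var}(B^2/a_2).$$

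Finally, $B^2$ is unbiased for $a_2$ and is a function of $\sum_{i\ge1}y_iy_i'$, which is complete and sufficient for the residuals. Its variance is therefore at most that of $\sum_{i\ne j}G_{ij}^2/\{n(n-1)\}$, which is $\{4a_2^2+(8n-4)a_4\}/\{n(n-1)\}$. This gives (4.1). $\square$

## 5. Discussion

Formula (2.7) can be checked against the first block of Table 5.2 of Bai and Saranadasa (1996), where $N_1=25$, $N_2=20$, $p=40$, $\Sigma=I$ and $\alpha=0.05$.

| $\Delta$ | Reported power difference | Main term of (2.7) |
|---|---|---|
| 0 | 0.012 | 0.013 |
| 1.18 | 0.029 | 0.045 |
| 2.36 | 0.046 | 0.039 |

The reported advantage is thus about what the excess size alone produces. Comparisons of such tests at a common nominal level can say little about their efficiency.

The results have limits. Conditions (a) and (c) are stronger than the fourth moment condition and the condition $\varepsilon\to0$ that suffice at first order. Sections 3 and 4 are proved only for normal data. Theorem 4.1 concerns an average over $\mu$. It excludes a uniform improvement beyond (4.1), but tests that reweight the sample eigenvectors can be much better against particular alternatives; see Li, Aue, Paul, Peng and Wang (2020) and Robinson and Latimer (2025).

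## Appendix. Asymptotics Related to $\hat\xi$ and $X$

We use hypercontractivity repeatedly. For a polynomial $P$ of bounded degree in i.i.d. variables satisfying (a), $\|P\|_q\le C\|P\|_2$, where $C$ depends only on $q$, the degree and the law. See Mossel, O'Donnell and Oleszkiewicz (2010, Section 3), applied to the orthonormal polynomials of the law.

Put $M=\Gamma'\Gamma$ and $m_k^2=(M^2)_{kk}/a_2$, so that $\sum m_k^2=1$ and $m_k\le\varepsilon$. Let $z$ be the vector of all entries of the $z_\ell$. The symbol "ave" denotes an average over $i$, or over ordered pairs $i\ne j$.

### A.1. The proof of Lemma 2.2

Each $U_{ij}$ has the form $z'Az-\mathrm{tr}A$, with $A$ symmetric, $\|A\|_F\le1$ and $\|A\|\le\varepsilon$. Hence $U_{ij}=O_*(1)$. The mean of a product of three such forms, with matrices $A,A',A''$, is a bounded linear combination of
$$\mathrm{tr}(AA'A''),\quad \sum A_{jk}A'_{jk}A''_{jk},\quad \sum A_{jj}A'_{jj}A''_{jj},\quad \sum A_{jj}(A'A'')_{jj},\quad \sum A_{jj}A'_{jk}A''_{kk}$$
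and their permutations. Each is at most $\varepsilon$ in modulus, so all third moments of the entries of $U$ are $O(\varepsilon)$.

*The variables $T$ and $e$.* Let $\tilde U$ be the $N\times N$ matrix with entries $(z_\ell'Mz_{\ell'}-a_1\delta_{\ell\ell'})/\sqrt{a_2}$, and let $H$ have rows $h_1,\dots,h_n$. Then $U=H\tilde UH'$, and $\Pi=I-H'H$ is a projection of rank two. The entries in a row of $\tilde U$ are uncorrelated, so $E\|\tilde U\Pi\|_F^2=O(n)$. It follows that $\bar U:=\mathrm{tr}\,U/n=\sqrt2\,T=O_*(n^{-1/2})$, and that
$$\frac{B^2}{a_2}=\frac{\|U\|_F^2-n\bar U^2}{2d}=\frac1{N(N-1)}\sum_{\ell\ne\ell'}\tilde U_{\ell\ell'}^2+O_*(1/n).$$
This U-statistic has mean 1, and its projection $z_1'M^2z_1/a_2$ has variance $O(\varepsilon^2)$. Therefore $|e|\le|B^2/a_2-1|=O_*(1/n+\varepsilon/\sqrt n)=O_*(s\varepsilon)$.

*Expansion of $t+w$.* Write $G/\bar Q=I+sV$. Then
$$V=\frac{U-\bar UI}{1+s\bar U},\qquad \mathrm{tr}\,V=0,\qquad V_{ij}=U_{ij}+O_*(n^{-1/2}).$$
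Off a negligible event, $\max|sV_{ij}|\le\sqrt s$. For every fixed $J$, Taylor's formula gives
$$\frac{t+w}d=\sum_{k=2}^Js^kP_k+O_*(s^{J+1}),\qquad P_k=\frac1d\Big\{\sum_{i<j}F_k(V_{ii},V_{jj},V_{ij})+\frac{(-1)^k}k\sum_iV_{ii}^k\Big\}. \tag{A.1}$$
Here $F_k(x,y,u)$ is a homogeneous polynomial of degree $k$, with
$$F_2=u^2,\qquad F_3=-u^2(x+y),\qquad F_4=u^2(x^2+xy+y^2)+u^4/2.$$
In particular $P_2=B^2/(s\bar Q)^2$ exactly, so $P_2=1+O_*(s\varepsilon)$. Also $P_3=-2R+O_*(n^{-1/2})$, where $R=\mathrm{ave}\,U_{ij}^2U_{ii}$ has mean $O(\varepsilon)$.

We claim that $\mathrm{Var}\,R=O(1/n)$, although the residuals may be dependent. Put $\zeta_i=\sum_\ell h_{i\ell}z_\ell$. Replace one entry $z_{\ell k}$ by an independent copy $z_{\ell k}+\delta$. Then $U_{ij}$ changes by
$$a_2^{-1/2}\big[\delta\{h_{i\ell}(M\zeta_j)_k+h_{j\ell}(M\zeta_i)_k\}+\delta^2h_{i\ell}h_{j\ell}M_{kk}\big],$$
whose $L^q$ norms are $O(m_k(|h_{i\ell}|+|h_{j\ell}|))$. Since $\sum_ih_{i\ell}^2\le1$, the change in $R$ is $\delta\,\partial R/\partial z_{\ell k}$ plus a term of $L^2$ norm $O(m_k/n)$.

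The Efron–Stein inequality, hypercontractivity and the orthonormality of the $h_i$ now give
$$\mathrm{Var}\,R\le C\sum_{\ell,k}E\Big(\frac{\partial R}{\partial z_{\ell k}}\Big)^2+\frac Cn=C\sum_iE\|\nabla_{\zeta_i}R\|^2+\frac Cn .$$
Each $\nabla_{\zeta_i}R$ is a sum of $O(n)$ vectors of $L^2$ norm $O(n^{-2})$. The claim follows.

Thus $P_3=O_*(\varepsilon)$ and $(t+w)/d=(B/\bar Q)^2\{1+O_*(s\varepsilon)\}$. Solving for $\hat r$ gives $\rho=O_*(s\varepsilon)$, and (2.1) yields (2.2).

For Approach 1 and normal data, the $U_{ii}$ are i.i.d. with variance 2, and $\mathrm{ave}\,V_{ii}^3=O_*(\varepsilon)$. So $t/(n-1)=s^2\{\frac12\mathrm{ave}\,U_{ii}^2+O_*(s\varepsilon)\}$. This gives $\rho=\frac14\mathrm{ave}(U_{ii}^2-2)+O_*(s\varepsilon)$, and hence (2.3). In both cases, rounding multiplies $\hat s$ by $1+O_*(s^2)$. $\square$

### A.2. The proof of Lemma 2.3

For normal data, $(Q_0-a_1)/\sqrt{2a_2}-\Delta$ has mean zero. For $j\ge2$, its $j$th cumulant is
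$$2^{j-1}(j-1)!\,(a_j+j\nu'\Sigma^{j-1}\nu)/(2a_2)^{j/2}.$$
For $|\tau|\le\varepsilon^{-1/4}$, the logarithm of its characteristic function is therefore
$$-\tau^2/2-\omega\tau^2+\tfrac{\sqrt2}3\gamma(i\tau)^3+O\{\varepsilon^2(|\tau|^3+\tau^4)\}.$$
For all $\tau$, the characteristic function has modulus at most $(1+2\tau^2\varepsilon^2)^{-1/(4\varepsilon^2)}$. Fourier inversion gives (2.4) and its derivatives.

For normal data, $P(X>x)=E\Psi_\mu(x+T)=\Psi_\mu(x)+O(1/n)$, and $X$ has a bounded density. Put $\delta_0=c/8$. By Esseen's smoothing inequality, (2.5) follows from these two estimates:

1. The characteristic functions of $X$ for the given law and for the normal law differ by $O\{(\tau^2+|\tau|^3)\sqrt{\varepsilon/n}\}$.
2. Both are $O(n^{-1})$ for $n^{\delta_0}\le|\tau|\le n^{1/2+\delta_0}$.

*Proof of 1.* We have $X-\Delta=z'Az+l'z$, where $\mathrm{tr}A=0$ and
$$A=\frac{(h_0h_0'-H'H/n)\otimes M}{\sqrt{2a_2}},\qquad l=\frac{2h_0\otimes\Gamma'\nu}{\sqrt{2a_2}}.$$
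Here $\|A\|=O(\varepsilon)$, $\|l\|=O(\sqrt\varepsilon)$, $\sum A_{jj}^2=O(1/n)$ and $\max|A_{jj}|=O(\varepsilon/n)$.

Put $R_0=\sum A_{jj}(z_j^2-1)$, $X^\circ=X-R_0$ and $L_j=\partial X^\circ/\partial z_j$. The variable $L_j$ does not involve $z_j$. Moreover $\sum\|L_j\|_3^2=O(1)$ and $\max\|L_j\|_3=O(\sqrt{\varepsilon/n})$, even if some entries are replaced by normal ones. Replacing the entries one at a time therefore changes $E\exp(i\tau X^\circ)$ by $O(|\tau|^3\sqrt{\varepsilon/n})$.

To restore $R_0$, expand in $z_j$:
$$E\{(z_j^2-1)\exp(i\tau X^\circ)\}=i\tau\,Ez_j^3\;E\{L_j\exp(i\tau X^\circ)\}+O(\tau^2EL_j^2).$$
Also $\|\sum A_{jj}L_j\|_2\le Cn^{-1/2}(\|A\|+\|l\|)=O(\sqrt{\varepsilon/n})$. Hence $E\{R_0\exp(i\tau X^\circ)\}=O\{(|\tau|+\tau^2)\sqrt{\varepsilon/n}\}$. Since $ER_0^2=O(1/n)$, estimate 1 follows.

*Proof of 2.* We use the symmetrization of Götze (1979). Take two disjoint subsets of the first sample, each of size $N_0=\lfloor N_1/2\rfloor$. Let $S_1,S_2$ be the sums of the $z_\ell$ over them. The only term of $X$ that involves both subsets is $u_nS_1'MS_2/\sqrt{a_2}$, with $u_n\asymp1/n$.

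Condition on the other observations and apply the Cauchy–Schwarz inequality twice. This gives
$$|E\exp(i\tau X)|^4\le E\prod_k|\chi(\vartheta_k)|^{2N_0},\qquad \vartheta=\tau u_nM(S_2-S_2^*)/\sqrt{a_2},$$
where $\chi$ is the characteristic function of one entry and $S_2^*$ is an independent copy of $S_2$.

Choose $u_0>0$ so that $|\chi(u)|^2\le\exp(-u^2/2)$ for $|u|\le u_0$. Since $\sum_kE|\vartheta_k|^q\le C_qn^{\delta_0q}\varepsilon^{q-2}$, the event $\max|\vartheta_k|>u_0$ is negligible. The variable $\|\vartheta\|^2$ has mean of order $\tau^2/n$ and relative fluctuation $O_*(\varepsilon)$. So the right side is at most $\exp(-c'\tau^2)+O(n^{-4})$ for some $c'>0$. $\square$

### A.3. The proof of Lemma 3.2

Scale so that $\lambda_{\max}=1$; then $a_2\asymp n$. The residuals are now i.i.d. By Jensen's inequality, $E(a_1/\bar Q)^q\le E(n/\chi_n^2)^q=O(1)$. So the bounds below for polynomials in $V$ need no exceptional event.

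*Construction of $\tilde\rho$.* Solve for $\hat s$ using (A.1) with $J=6$, expand $\rho$ in powers of $s$, and replace $1/P_2$ by $2-P_2$. Since $P_2=1+O_*(1/n)$, we obtain $\rho=\tilde\rho+O_*(n^{-5/2})$ with
$$\tilde\rho=\tfrac12sP_3(2-P_2)+s^2R_2+s^3R_3+s^4R_4. \tag{A.2}$$
The $R_k$ are polynomials in $P_2,\dots,P_6$ with bounded coefficients, and $R_2=\frac12(P_4-c_n)+O_*(1/n)$. Each $P_k$ is within $O_*(n^{-1/2})$ of a U-statistic, and hence of a constant.

Put $\pi_1=y_1'\Sigma y_1/a_2-1=O_*(\varepsilon)$. Normal moment formulas give
$$E(U_{12}^2\mid y_1)=1+\pi_1,\qquad E(U_{12}^4\mid y_1)=3(1+\pi_1)^2,$$
$$E(U_{12}^2U_{22}\mid y_1)=2\gamma+O_*(\varepsilon^2),\qquad E(U_{12}^2U_{22}^2\mid y_1)=2+O_*(\varepsilon).$$
Define
$$J_1=\mathrm{ave}(U_{ij}^2-1),\qquad J_2=\mathrm{ave}(U_{ij}^2-1)U_{ii},\qquad J_3=\mathrm{ave}(U_{ii}^2-2).$$
The symmetrized kernels of $J_1$ and $J_2$ have projections $\pi_1$ and $\gamma+\frac12\pi_1U_{11}+O_*(\varepsilon^2)$. So $J_1=O_*(1/n)$ and $J_2=2\gamma+O_*(1/n)$.

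Substitute $V=(U-\bar UI)/(1+s\bar U)$ in (A.1). For $P_3$ use $\sum_i(U_{ii}-\bar U)=0$. For $P_4$ use the projection $E\{F_4(U_{11},U_{22},U_{12})\mid y_1\}=U_{11}^2+\frac72+O_*(\varepsilon)$. We get
$$P_3=-2J_2+O_*(n^{-3/2}),\qquad P_4=EP_4+2J_3+O_*(1/n),\qquad EP_4\to\tfrac{11}2 .$$
Hence $E\tilde\rho=-2s\gamma+2s^2+o(1/n)=-2v/r+o(1/n)$. Up to additive constants,
$$\tilde\rho=-sJ_2+s^2J_3+O_*(n^{-2}),\qquad e=\tfrac12J_1+O_*(n^{-3/2}),\qquad f=\tfrac12J_1-s\bar U+O_*(n^{-3/2}). \tag{A.3}$$
This proves the bound on $\tilde\rho-E\tilde\rho$.

*Covariances of U-statistics.* Two U-statistics of order two have covariance $\{4(n-2)C_1+2C_2\}/\{n(n-1)\}$, where $C_1$ is the covariance of their projections and $C_2$ that of their kernels. By (A.3), this gives $4r^2\mathrm{Var}f=\sigma^2+o(1)$. Further,
$$E\pi_1^2U_{11}=O(\varepsilon^3),\qquad E(U_{12}^2-1)^2U_{11}=O(\varepsilon),\qquad E\pi_1U_{11}^2=O(\varepsilon^2).$$
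Therefore $\mathrm{Cov}(J_1,J_2)=O(n^{-5/2})$ and $\mathrm{Cov}(J_1,J_3)=O(n^{-2})$. So $\mathrm{Cov}(e,\tilde\rho)=O(n^{-3})$.

*Covariances with $T$ and $T^2$.* For a function $F$ of the residuals, let $\mathcal DF$ be its derivative at $u=0$ when each $y_i$ is replaced by $(I+u\Sigma)y_i$. Gaussian integration by parts gives
$$\mathrm{Cov}(T,F)=\frac{E\,\mathcal DF}{n\sqrt{2a_2}} . \tag{A.4}$$
Apply (A.4) to $T(F-EF)$. Both $T$ and $\mathcal DT$ have standard deviation $O(n^{-1/2})$, so
$$|\mathrm{Cov}(T^2,F)|\le Cn^{-2}\{\mathrm{sd}(F)+\mathrm{sd}(\mathcal DF)\}. \tag{A.5}$$
By unbiasedness, $E\,\mathcal D\bar Q=2a_2$ and $E\,\mathcal DB^2=4a_3$. Thus (A.4) gives $\mathrm{Cov}(T,f)=\sqrt2\,vs/n$.

Let $\lambda=a_2/a_1\le1$. Then
$$\mathrm{tr}\,\Sigma^2(\Sigma-\lambda I)^2\le\mathrm{tr}\,\Sigma(\Sigma-\lambda I)^2=\lambda a_2v\le a_2v. \tag{A.6}$$
So $\mathrm{Var}f=n^{-2}\{1+O(v)+o(1)\}$. As $e=f+\sqrt2\,sT+O_*(n^{-2})$, the formula for $\mathrm{Cov}(e,f)$ follows.

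The matrix $V$ is scale invariant, so $\Sigma$ may be replaced by $\Sigma-\lambda I$ in computing $\mathcal DV$. Put $\dot U_{ij}=2y_i'(\Sigma-\lambda I)y_j/\sqrt{a_2}$. These variables are centered, and are $O_*(\sqrt v)$ by (A.6). Differentiation gives $\mathcal DV_{ij}=\dot U_{ij}+O_*(\sqrt{v/n})$. Hence $\mathcal DP_k=O_*(\sqrt v)$ for each $k$, and
$$\mathcal DP_2=2\,\mathrm{ave}\,U_{ij}\dot U_{ij}+O_*(\sqrt{v/n}),\qquad \mathcal DP_3=-2\,\mathrm{ave}(2U_{ij}\dot U_{ij}U_{ii}+U_{ij}^2\dot U_{ii})+O_*(\sqrt{v/n}).$$
Both averages fluctuate by $O_*(\sqrt{v/n})$. The mean of the second is $12\,\mathrm{tr}\,\Sigma^3(\Sigma-\lambda I)/a_2^{3/2}$, which is $O(\sqrt{v/n})$ by (A.6).

Since $P_3=O_*(n^{-1/2})$, it follows from (A.2) that $\mathcal D\tilde\rho=O_*(\sqrt v/n)$. Now (A.4) and (A.5) give the bounds on $\mathrm{Cov}(T,\tilde\rho)$ and $\mathrm{Cov}(T^2,\tilde\rho)$. Finally, $P_2=1+2f+O_*(n^{-2})$, so (A.5) with $F=P_2$ gives $\mathrm{Cov}(T^2,f)=O(n^{-5/2})$. $\square$
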